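# How many hyperedges does a nonlinear hypergraph regularizer need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergraph regularizer is a sum of one penalty per hyperedge. For the standard penalties, a reweighted set of nearly $n$ hyperedges preserves this sum at every embedding of the $n$ nodes. Here, we ask whether the same holds for the generalized variance of Prokopchik, Benson and Tudisco, which measures the distance of the nodes of a hyperedge from their $p$-power mean, and we answer the question for every $p\neq0$. Fix a small accuracy, and consider polynomially many hyperedges with polynomially bounded weights. Up to logarithmic factors, the worst-case number of hyperedges needed is $n$ when $0<p\le2$, and $n^{(3p-4)/(2p-2)}$ when $p<0$ or $p>2$. The lower bound also applies to the number of bits in any data structure. In the same regime, we show that $n^{3/2}$ is the optimal size for cardinality-based submodular cut functions that are not required to be symmetric. Finally, the energy minimized by the power-mean diffusion has a single sparsifier of nearly linear size that is valid for all $p\ge1$.

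## 1 Introduction

Semi-supervised learning on a hypergraph seeks a node embedding that fits the known labels and varies little inside each hyperedge. The variation can be measured by the clique expansion [21] or by the largest difference in the hyperedge [7]. Prokopchik, Benson and Tudisco [17] proposed a family of alternatives that compare each node with the $p$-power mean of the hyperedge, together with a nonlinear diffusion built on the same means.

These models are costly when hyperedges far outnumber nodes. The food web in [17], for instance, has 122 nodes and 141,233 hyperedges. For the two classical regularizers, almost all hyperedges are redundant: nearly $n$ of them, suitably reweighted, preserve the regularizer at every embedding [6, 10, 12, 15]. One may expect the same of any penalty that treats the nodes of a hyperedge alike.

Here, we show that this expectation is false, and we find what replaces it. For inputs of polynomial size and weights, and fixed small accuracy, the optimal number of hyperedges is $n^{\theta(p)}$ up to logarithmic factors, where

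| $p$ | $0<p\le2$ | $3$ | $5$ | $10$ | $\pm\infty$ | $-1$ | any $p<0$ or $p>2$ |
|---|---|---|---|---|---|---|---|
| $\theta(p)$ | $1$ | $5/4$ | $11/8$ | $13/9$ | $3/2$ | $7/4$ | $\frac{3p-4}{2p-2}$ |

Outside $0<p\le2$, the regularizer thus retains polynomially more information about the data than a graph Laplacian does.

Two effects determine the exponent. For $p>2$, one high node in a hyperedge of size $k$ costs about $k^{1-2/p}$ times as much as one low node, so an undirected hyperedge can imitate a directed edge. On the other hand, there is room for only about $n/k$ groups of such hyperedges whose means move independently. We prove that these effects give upper bounds of order $nk^{1-2/p}$ and $n^2/k$, and that the smaller of the two is attained.

The method also gives the optimal exponent $3/2$ for cardinality-based submodular cuts. Applied to the diffusion, it shows that a nearly linear number of hyperedges preserves the underlying energy for all $p\geq1$ at once.

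## 2 Problem set-up

Let $H$ have nodes $1,\dots,n$ and $m$ hyperedges, of sizes between $2$ and $r$, with weights $w_e\in[1,W]$. For $x\in\mathbb R^n_{\ge0}$, let $x_e$ be its restriction to $e$, let $\bar x_e$ be the average of $x_e$, and let
$$M_p(x_e)=\Big(\frac1{|e|}\sum_{i\in e}x_i^p\Big)^{1/p}.$$
Here $M_\infty$ is the maximum and $M_{-\infty}$ is the minimum. For $p<0$, the mean is zero if an entry is zero. The generalized variance is
$$\Omega_p(x)=\sum_e w_ef_e(x),\qquad f_e(x)=\|x_e-M_p(x_e)\mathbf 1\|^2 .$$
Writing $V_e(x)=\|x_e-\bar x_e\mathbf 1\|^2$, we have $f_e=V_e+|e|(M_p(x_e)-\bar x_e)^2$.

The regularizer of [17] is the sum of $\Omega_p$ over the columns of the degree-normalized embedding. We always normalize with the degrees of the original hypergraph, so one column suffices.

An *$\varepsilon$-sparsifier* of a sum $\sum_e w_ef_e$ is a choice of weights $\tilde w_e\ge0$ such that
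$$\Big|\sum_e\tilde w_ef_e(x)-\sum_e w_ef_e(x)\Big|\le\varepsilon\sum_e w_ef_e(x)\qquad\text{for all }x .$$
Its size is the number of nonzero weights. Minimizing a nonnegative fitting term plus the sparsified regularizer, under any constraints, solves the original problem within a factor $(1+\varepsilon)/(1-\varepsilon)$.

Throughout, $0<\varepsilon<1/2$, $L=\log(2nmW/\varepsilon)$, and $\tilde O$ hides powers of $L$. Constants in statements about $\Omega_p$ may depend on $p$.

## 3 Background and related work

### 3.1 Symmetric penalties

Graph Laplacians have sparsifiers of nearly linear size [18], and so do sums of positive semidefinite forms [6]. This covers $\Omega_1$. The same holds for all-or-nothing hypergraph cuts [5] and for the squared range of a hyperedge [10, 12, 15].

Jambulapati, Lee, Liu and Sidford extended the theory to sums of norms, including symmetric submodular functions [8], and to functions of one linear form [9]. The penalty in $\Omega_p$ is in general neither the square of a norm nor a function of one linear form. For finite $p\neq1$, it is not even invariant under shifts.

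### 3.2 Asymmetric penalties

General splitting functions for hypergraph cuts are studied in [19]. Kenneth and Krauthgamer [13] give sparsifiers of polynomial size for all submodular splitting functions. Khanna, Putterman and Sudan [14] obtain nearly linear size for monotone ones.

Directed graphs can require order $n^2$ edges, while a cut imbalance of $\beta$ permits $\tilde O(n\beta/\varepsilon^2)$ edges [4]. Directed energies are treated in [16, 20]. Our first upper bound is a nonlinear counterpart of the result in [4]. To our knowledge, the second upper bound and the resulting fractional exponents are new.

We use several existing techniques: multiscale approximation [3], expander decomposition [18] (used for hypergraphs in [11]), repeated halving outside a retained set [16], and volumetric spanners [2].

## 4 Sparsification of hyperedge variance and nonlinear diffusion

### 4.1 The optimal size

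Set $\gamma=0$ for $0<p\le2$, and $\gamma=1-2/p$ for $p<0$ or $p>2$. In particular, $\gamma=1$ for $p=\pm\infty$. Define
$$N_p(n,r)=n\,\min\{r^{\gamma},\,n^{\gamma/(1+\gamma)}\}.$$

**Theorem 4.1.** *Fix $p\in[-\infty,\infty]\setminus\{0\}$.*

1. *For every $H$, the function $\Omega_p$ has an $\varepsilon$-sparsifier of size $\tilde O(N_p(n,r)\,\varepsilon^{-a})$. Here $a=2+4/p$ if $0<p<1$, and $a=4$ otherwise.*
2. *There are $\varepsilon_p,c_p>0$ such that, for all large $n$ and all $r\geq 2$, some unweighted hypergraph with at most $n^2$ hyperedges, of size at most $r$, has no $\varepsilon_p$-sparsifier of size below $c_pN_p(n,r)$. Any data structure that estimates $\Omega_p$ within $1\pm\varepsilon_p$ at every $x$ needs $c_pN_p(n,r)$ bits on some such hypergraph.*

For unrestricted hyperedge size, $N_p(n,n)=n^{\theta(p)}$. All proofs are in the appendices.

### 4.2 Related cut models

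Give each hyperedge a concave function $g_e:\{0,\dots,|e|\}\to\mathbb R_{\ge0}$ with $g_e(0)=g_e(|e|)=0$, scaled so that $\max g_e=|e|$. The resulting cardinality-based submodular cut function is
$$\operatorname{cut}(S)=\sum_e w_e\,g_e(|S\cap e|).$$
We do not assume that $g_e(s)=g_e(|e|-s)$, and different hyperedges may have different functions.

**Theorem 4.2.** *Every such cut function has an $\varepsilon$-sparsifier of size $\tilde O(n\min\{r,\sqrt n\}\,\varepsilon^{-4})$. For a sufficiently small constant $\varepsilon$, order $n\min\{r,\sqrt n\}$ hyperedges are necessary in the worst case, as are that many bits in any data structure that estimates all cuts.*

### 4.3 The diffusion

Let $\delta_i=\sum_{e\ni i}w_e>0$. For an input $u>0$ and $\alpha\in(0,1)$, consider the iteration
$$x_i\leftarrow\frac{\alpha\sum_{e\ni i}\tilde w_eM_p(x_e)+(1-\alpha)\delta_iu_i}{\alpha\sum_{e\ni i}\tilde w_e+(1-\alpha)\delta_i}.\tag{1}$$
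With $\tilde w=w$, this is the diffusion of [17] without its normalization step.

Theorem 4.1 of [17] relates the normalized limit to a loss involving $\Omega_p$. We do not use that statement. Its proof takes the gradient of $\langle F,\mathcal L(F)\rangle$ to be $2\mathcal L(F)$, which does not follow from homogeneity alone. Instead, we work with the energy
$$J_p(x)=(p+1)\sum_ew_e\sum_{i\in e}\big(x_i^{p+1}-M_p(x_e)^{p+1}\big),$$
which is a Bregman information in the sense of [1]. Put $s=p/(p+1)$, and define $\phi$ by $\phi(1)=\phi'(1)=0$ and $\phi''(z)=z^{s-2}$. Let
$$\mathcal E(x)=\alpha J_p(x)+(1-\alpha)\sum_i\delta_iu_i^{p+1}\phi\big((x_i/u_i)^{p+1}\big).$$

**Theorem 4.3.** *Every $H$ has weights $\tilde w$, with $\tilde O(n\varepsilon^{-4})$ of them nonzero, that form an $\varepsilon$-sparsifier of $J_p$ for all real $p\ge1$ simultaneously. For all $p\geq 1$, $\alpha\in(0,1)$ and $u>0$, the limit $x_\star$ of (1) with weights $w$ is the unique minimizer of $\mathcal E$. The limit $\tilde x$ with weights $\tilde w$ satisfies $\mathcal E(\tilde x)\le\frac{1+\varepsilon}{1-\varepsilon}\mathcal E(x_\star)$.*

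### 4.4 Details and limitations

The sparsifiers come from a randomized procedure that sets aside important hyperedges and halves the others. We do not analyze its running time. Sizes count hyperedges rather than node incidences, and they depend polylogarithmically on $m$ and $W$. We have not optimized the dependence on $\varepsilon$. The geometric mean, $p=0$, is not covered. The guarantee for the diffusion is in energy and is not entrywise.

## A On the lower bounds

If $\gamma=0$ or $r$ is bounded by a constant, a matching and its subsets give the required bounds of order $n$. Otherwise, let $k=\min\{r,\lceil n^{1/(1+\gamma)}\rceil\}$, which we may assume exceeds a large constant.

Take $\lfloor n/2\rfloor$ single nodes and $q=\lfloor n/(2k)\rfloor$ disjoint blocks of $k-1$ further nodes. Join each single node $a$ to $D\le q$ blocks. For each joined block $B$, create the hyperedge $B\cup\{a\}$.

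Fix a block $B$. Let $A$ be its set of neighbors and $\Delta=|A|$. For each $Z\subseteq A$ we define a test vector $x^Z$, and we define one more vector $x^\circ$.

- **Case $p>2$.** The vector $x^Z$ is $0$ on $B\cup(A\setminus Z)$ and $1$ elsewhere. The hyperedge $B\cup\{a\}$ costs $y\ge(k-1)k^{-2/p}$ if $a\in Z$, and $y'=0$ otherwise. The vector $x^\circ$ is $0$ on $A$ and $1$ elsewhere. Under $x^\circ$, each hyperedge meeting $A$ costs at most $\upsilon=2$.
- **Case $p<0$.** The vector $x^Z$ is $1$ on $B$, $k^{1/p}$ on $Z$, and $0$ elsewhere. If $a\in Z$, the mean on $B\cup\{a\}$ lies in $[2^{1/p},1]$, so the cost is $y\le(k-1)(1-2^{1/p})^2+1$. Otherwise the cost is $y'=k-1$. The vector $x^\circ$ is $k^{1/p}$ on $A$ and $0$ elsewhere. Under $x^\circ$, each hyperedge meeting $A$ costs $\upsilon=k^{2/p}$.

Let $Y=\max\{y,y'\}$. In both cases, $|y-y'|\ge cY$ for some $c=c(p)>0$, and $Y/\upsilon\ge k^\gamma/4$. Moreover, every hyperedge not containing $B$ costs no more under $x^Z$ than under $x^\circ$.

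Choose $D=\min\{q,\lfloor\varepsilon Y/\upsilon\rfloor\}$. For fixed $\varepsilon$, the number $m$ of hyperedges is at least a constant times $N_p(n,r)$.

Suppose that weights $0\le w_e\le1$ and $\tilde w_e\ge0$ give regularizers satisfying $|\tilde\Omega-\Omega|\le\varepsilon\Omega$ everywhere. Let $Z$ consist of those $a\in A$ for which $\tilde w_{B\cup\{a\}}=0$. We have
$$\Omega(x^\circ)\le\varepsilon Y\Delta,\qquad \tilde\Omega(x^\circ)\le2\varepsilon Y\Delta,\qquad \Omega(x^Z),\ \Omega(x^\emptyset)\le2Y\Delta .$$
The hyperedges containing $B$ contribute equally to $\tilde\Omega(x^Z)$ and $\tilde\Omega(x^\emptyset)$. These two values therefore differ by at most $2\varepsilon Y\Delta$. It follows that
$$cY\sum_{a\in Z}w_{B\cup\{a\}}\le|\Omega(x^Z)-\Omega(x^\emptyset)|+\varepsilon Y\Delta\le7\varepsilon Y\Delta .$$
Take $\varepsilon=c/56$ and sum over the blocks. The hyperedges with $\tilde w_e=0$ have total $w$-weight at most $m/8$. With $w\equiv1$, this is the lower bound for sparsifiers.

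Now suppose two sub-hypergraphs have the same data structure of accuracy $\varepsilon/3$. The argument applies to them in both orders, so they differ in at most $m/4$ hyperedges. One data structure thus serves at most $\sum_{j\le m/4}\binom mj\le2^{0.82m}$ of the $2^m$ sub-hypergraphs. This proves Theorem 4.1(2).

For $p=\infty$, the test vectors are indicators of sets. On them, the penalty is $g(0)=0$ and $g(s)=k-s$ for $s\ge1$, which is concave. This proves the lower bounds in Theorem 4.2. ∎

## B Sampling tools

### B.1 Reduction to one round

We treat three kinds of penalties $f_e$:

- the generalized variance;
- the cut penalty $f_e(a\mathbf 1_S)=a^2g_e(|S\cap e|)$;
- the term of $J_p$ belonging to $e$, written in the variable $x^{(p+1)/2}$, which we again call $x$.

In this variable, the last penalty is
$$f_e(x)=\min_{M>0}\sum_{i\in e}M\phi(x_i^2/M),\tag{2}$$
with the minimum at $M=M_s(x_e^2)$ for positive $x$. All three penalties are homogeneous of degree two and satisfy $f_e\ge V_e$ (Lemma C.2).

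Split the hyperedges into $O(L^2)$ *classes*. Within a class, the sizes lie in some interval $[k,2k)$ and the weights are within a factor of two. Rescale these weights to $[1,2]$.

In one round, we set aside some hyperedges of the class and keep them permanently. Each hyperedge in the remainder $R$ gets an independent random sign. It is deleted if the sign is negative, and its weight is doubled otherwise. The survivors again form a class, and with high probability none remain after $O(L)$ rounds.

Let $\eta=\varepsilon/L^C$, with $C$ a large constant. It suffices to ensure in each round that
$$\Big|\sum_{e\in R}\pm w_ef_e(x)\Big|\le\tilde O(\eta)\sum_{e\text{ in the class}}f_e(x)\qquad\text{for all }x.\tag{3}$$
The final size is then $\tilde O(1)$ times the largest number set aside in a round. All failure probabilities below can be made $e^{-C'L}$, for any fixed $C'$.

Call a number *bounded* if its absolute value is at most $e^{O(L)}$. To *record* a bounded number is to round it to a sufficiently fine grid of spacing $e^{-O(L)}$. This takes $O(L)$ bits.

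It is enough to bound the left side of (3) by $\tilde O(\eta)$ for vectors with bounded entries and $\sum_ef_e\le1$. To see this, scale $x$ so that the sum is one. Then $x$ varies by at most $2n$ on each connected component of the class. If all entries of a component exceed a large bounded number $Q$, shift them down until the minimum is $Q$.

This shift has no effect for $p=\pm\infty$. For finite $p$, Taylor's theorem gives $f_e=(1+O(1/Q))V_e$ both before and after it. For (2), the same holds with $2V_e$ in place of $V_e$. When $p<0$, we also raise entries below $1/Q$ to $1/Q$, which is harmless by the Lipschitz bound in Lemma C.2. These changes total at most $\eta$.

For cuts, take $a$ to be a power of two that makes the sum lie in $(1/4,1]$. We treat each of the $O(L)$ possible values of $a$ separately.

### B.2 Four lemmas

**Lemma B.1.** *Let $\mathcal X$ be a set of vectors on which $\sum_{e\in R}f_e\le1$ and $\max_{e\in R}f_e\le\tilde O(\eta^2)$. Suppose that, for each $t\in[\eta/m,1]$, the vectors in $\mathcal X$ have descriptions of $\tilde O(1+\eta^2/t)$ bits, such that any $x,y$ with the same description satisfy*
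$$|f_e(x)-f_e(y)|\le\eta\,(f_e(x)+t)\qquad(e\in R).\tag{4}$$
*Then, with high probability, $\sup_{\mathcal X}|\sum_{e\in R}\pm w_ef_e|\le\tilde O(\eta)$.*

*Proof.* Let $t_0=\tilde O(\eta^2)$ bound all $f_e$. We may assume $\eta/m\le t_0\le1$. Use the scales $t_j=2^{-j}t_0\ge\eta/m$, and fix a representative for each description. Given $x$, let $\hat f^j$ be the vector of penalties of its representative at scale $t_j$.

Assign $e$ to the first $j$ for which $\hat f^j_e\ge t_j$. By (4), an assigned hyperedge satisfies $t_j/2\le f_e\le4t_j$, and hence $|\hat f^j_e-f_e|\le3\eta f_e$. An unassigned hyperedge satisfies $f_e\le4\eta/m$.

Let $v^j$ be $\hat f^j$ restricted to the hyperedges assigned to $j$. Then $\|f-\sum_jv^j\|_1\le7\eta$ and $\|v^j\|_2^2\le16t_j$. The vector $v^j$ is determined by the descriptions at scales $t_0,\dots,t_j$, which together have $\tilde O(1+\eta^2/t_j)$ bits. Hoeffding's inequality and a union bound show that all its possible signed sums are at most $\tilde O(\sqrt{t_j+\eta^2})=\tilde O(\eta)$. Sum over the $O(L)$ scales. ∎

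The next statement is a standard case of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see [3].

**Lemma B.2.** *Given $N$ linear forms of norm at most one on a Euclidean space, its unit ball can be partitioned into $\exp(O(\rho^{-2}\log 2N))$ sets, on each of which every form varies by at most $\rho$.*

**Lemma B.3** (see [18]). *A multigraph with $N$ edges and positive degrees $d_i$ has a node partition crossed by at most $N/20$ edges, such that each part $U$ satisfies*
$$\sum_{i\in U}d_i(x_i-c_U)^2\le O(\log^2 2N)\sum_{\text{edges }ij\text{ inside }U}(x_i-x_j)^2\qquad\text{for all }x.$$
*Here $c_U$ is the degree-weighted average of $x$ on $U$.*

*Proof.* Split a part whenever it has a cut with fewer edges than $1/(40\log_22N)$ times the smaller volume, with volumes measured by the original degrees. Charge the cut to its smaller side. Each unit of volume is charged at most $\log_22N$ times. Cheeger's inequality applies to the final parts. ∎

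We apply Lemma B.3 to the *pair multigraph* of a class, which has one edge for every pair of nodes in every hyperedge. Recall that $V_e=\frac1{|e|}\sum_{\{i,j\}\subseteq e}(x_i-x_j)^2$.

**Lemma B.4.** *From any $m$ vectors $a_e\in\mathbb R^n$ and any bounded integer $\lambda\geq1$, one can set aside at most $2\lambda n$ vectors so that the remainder $R$ has the following property. Consider the vectors $z$ for which all $s_e=\langle a_e,z\rangle$ are bounded and $\sum_e\min\{s_e^2,1\}\le Y$.*

1. *If $Y<\lambda$, then $|s_e|\le1$ on $R$.*
2. *There are descriptions of $\tilde O(1+Y/\lambda)$ bits that determine every $s_e$, $e\in R$, within $1$.*

*Proof.* We use the exchange argument of [2]. Let $d$ be the dimension of the span. If there are at most $2d$ vectors, set them all aside. Otherwise, choose a set $E_1$ of $2d$ vectors maximizing the determinant of $G=\sum_{E_1}a_fa_f^\top$ on the span.

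Adding another vector $a_e$ multiplies the determinant by $1+a_e^\top G^{-1}a_e$. The enlarged set contains a vector of leverage below $1/2$, and removing it multiplies the determinant by more than $1/2$. By maximality, $a_e^\top G^{-1}a_e<1$. Thus $a_e$ is a combination of the vectors in $E_1$ with coefficient vector of Euclidean norm at most one.

Repeat on the remaining vectors to obtain disjoint sets $E_1,\dots,E_\lambda$. For any $z$, some $E_j$ has $\sum_{f\in E_j}\min\{s_f^2,1\}\le Y/\lambda$. Part 1 follows from Cauchy–Schwarz.

For part 2, give $j$ and list and record the at most $Y/\lambda$ entries $s_f$, $f\in E_j$, with $|s_f|>1$. The other entries form a vector of squared norm at most $Y/\lambda$. Describe it by Lemma B.2, using the coefficient vectors as the linear forms. ∎

## C The bound for small hyperedges

**Proposition C.1.** *Suppose that $V_e\le f_e\le\beta V_e$, and that (4) holds for $e$ whenever $\beta\|x_e-y_e\|^2\le\kappa t$. Assume that $\kappa\le\eta$ and that $\beta,1/\kappa$ are bounded. Then (3) holds after setting aside $\tilde O(n\beta/(\kappa\eta^2))$ hyperedges. This set depends only on the class and on $\beta,\kappa,\eta$.*

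*Proof.* Let $\lambda=\lceil\beta/(\kappa\eta^2)\rceil$ and $V=\sum_eV_e$, so that $V\le1$. We describe the differences inside a hyperedge and its average separately.

**Differences.** Apply Lemma B.3 to the pair multigraph, then to the crossing edges, and so on, for $O(L)$ stages. At stage $b$, let $d_i^b$ be the degree of $i$, and let $h_i^b$ be $x_i$ minus the weighted average on its part. Then
$$\sum_{b,i}d_i^b(h_i^b)^2\le\tilde O(k).$$
Each pair lies inside a part at exactly one stage. Using that stage for each pair, define
$$\tau_e=\sum_{\{i,j\}\subseteq e}\big(1/d_i^b+1/d_j^b\big).$$
Since $\sum_e\tau_e=O(nL)$, we can set aside all hyperedges with $\tau_e>1/\lambda$. For the others, and for every vector $x$,
$$V_e(x)\le\frac2{\lambda k}\max_{b,\ i\in e}d_i^b(h_i^b)^2.\tag{5}$$
In particular, $f_e\le\tilde O(\beta/\lambda)\le\tilde O(\eta^2)$.

**Averages.** Let $d_i$ count the hyperedges containing $i$, and put
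$$\mu_i=\frac1{d_i}\sum_{e\ni i}\bar x_e,\qquad \ell_{ie}(x)=\bar x_e-\mu_i .$$
Let $D=\operatorname{Diag}(d_i)$ and $P=D^{-1/2}\big(\sum_e\mathbf 1_e\mathbf 1_e^\top/|e|\big)D^{-1/2}$. Then $0\preceq P\preceq I$.

In the variable $D^{1/2}x$, the quadratic form $V$ has matrix $I-P$. The form $\sum_e\sum_{i\in e}\ell_{ie}^2=\sum_e|e|\bar x_e^2-\sum_id_i\mu_i^2$ has matrix $P-P^2$. Thus the norms $\|\ell_{ie}\|=\sup_{V\le1}|\ell_{ie}|$ satisfy
$$\sum_e\sum_{i\in e}\|\ell_{ie}\|^2=\operatorname{tr}\big((P-P^2)(I-P)^+\big)\le\operatorname{tr}P\le n/k .$$
Set aside the at most $\lambda n$ hyperedges for which some $\|\ell_{ie}\|^2>1/(\lambda k)$.

**The description.** Given $t$, put $\xi=\lambda\kappa t/(16\beta)\ge t/(16\eta^2)$. Call $(b,i)$ heavy if $d_i^b(h_i^b)^2>k\xi$. List the $\tilde O(1/\xi)$ heavy indices, and record $h_i^b$ and $\mu_i$ for each of them. Use Lemma B.2 to describe every $\ell_{ie}(x)$ within $\sqrt\xi\,\|\ell_{ie}\|$. The total length is $\tilde O(1+\eta^2/t)$.

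Let $x,y$ have the same description, and let $e\in R$. If $e$ contains no node of a heavy index, then (5) gives $f_e(x),f_e(y)\le\kappa t$, so (4) holds.

Otherwise, let $i\in e$ be such a node. Applying (5) to $x-y$ gives $V_e(x-y)\le8\xi/\lambda$. Since $\bar x_e=\mu_i+\ell_{ie}(x)$, we also have $|\bar x_e-\bar y_e|\le2\sqrt{\xi/(\lambda k)}$. Hence
$$\|x_e-y_e\|^2=V_e(x-y)+|e|(\bar x_e-\bar y_e)^2\le16\xi/\lambda=\kappa t/\beta .$$
Again (4) holds, and Lemma B.1 applies. ∎

**Lemma C.2.** *The hypotheses of Proposition C.1 hold as follows, with $c>0$ a small constant.*

| Penalty | $\beta$ | $\kappa$ |
|---|---|---|
| $\Omega_p$, $p\ge1$ or $p<0$ | $O(k^\gamma)$ | $c\eta^2$ |
| $\Omega_p$, $0<p<1$ | $O(1)$ | $c\eta^{4/p}$ |
| cuts, with $a$ fixed | $4k$ | $c\eta^2$ |
| (2), $1/2\le s<1$ | $O(\log2k)$ | $c\eta^2$ |

*In the first and last rows, $\sqrt{f_e}$ is $\sqrt\beta$-Lipschitz.*

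*Proof.* The Lipschitz property implies (4) with the stated $\kappa$. It also implies $f_e\le\beta V_e$, because $f_e$ vanishes on constant vectors.

**First row.** For $1\le p\le2$, Minkowski's inequality gives $|M_p(x_e)-M_p(y_e)|\le\|x_e-y_e\|/\sqrt{|e|}$. For $p>2$ or $p<0$, put $\pi_i=x_i^p/\sum_{j\in e}x_j^p$. Then $\partial_iM_p=|e|^{-1/p}\pi_i^{1-1/p}$. Since $2-2/p\ge1$, we obtain $\|\nabla M_p\|\le|e|^{-1/p}$. The maximum and minimum are $1$-Lipschitz. In each case, $\sqrt{f_e}$ is $(1+|e|^{\gamma/2})$-Lipschitz.

**Second row.** For $z\ge0$ we have $z^p\ge1+p(z-1)-(z-1)^2$. Averaging with $z=x_i/\bar x_e$ and applying Bernoulli's inequality gives
$$0\le\bar x_e-M_p(x_e)\le\min\Big\{\bar x_e,\ \frac{V_e}{p|e|\bar x_e}\Big\}.\tag{6}$$
Therefore $f_e\le(1+1/p)V_e$.

Put $v^2=(f_e(x)+t)/|e|$, and suppose $\|x_e-y_e\|\le\eta^{2/p}v\sqrt{|e|}$. If $\bar x_e\ge v/\eta$, then the gap in (6) is $O(\eta v)$ for both $x$ and $y$. Otherwise, both power means are at most $2v/\eta$, and their $p$-th powers differ by at most $\eta^2v^p$. The means then differ by $O(\eta v)$.

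In either case, $\sqrt{f_e}$ changes by $O(\eta)\sqrt{f_e(x)+t}$. Replacing $\eta$ by a small multiple gives (4).

**Third row.** Concavity gives $g_e(s)\ge\min\{s,|e|-s\}$, so $f_e\ge V_e$. Since $0\le g_e\le|e|$, we have $f_e\le2|e|V_e$ and $|f_e(x)-f_e(y)|\le|e|\,\|x_e-y_e\|^2$.

**Fourth row.** Comparison with $z\log z-z+1$ for $z\le1$, and with $2(\sqrt z-1)^2$ for $z\ge1$, gives $\phi(z)\ge(\sqrt z-1)^2$. Hence $f_e\ge V_e$.

For $z\le1$, we have $|\phi'(z)|\le2(z^{-1/2}-1)$, so $z\phi'(z)^2\le4\phi(z)$. For $z\ge1$, we have $\phi'(z)\le\log z$, and concavity of $\phi'$ gives $\phi(z)\ge(z-1)\phi'(z)/2$. Thus $z\phi'(z)^2\le2(1+\log z)\phi(z)$.

At the minimizing $M$ in (2), the numbers $z_i=x_i^2/M$ are at most $|e|^2$. Consequently,
$$\|\nabla f_e\|^2=4\sum_{i\in e}Mz_i\phi'(z_i)^2\le O(\log2k)\,f_e,$$
which is the Lipschitz claim. ∎

## D The bound for large hyperedges

**Lemma D.1.** *After setting aside $\tilde O(\lambda n^2/k)$ hyperedges, a class can be partitioned into $\tilde O(n/k)$ clusters. Each cluster $K$ has a weighted average $c_K(x)$ and a nonnegative quadratic form $G_K(x)$, with $\sum_KG_K\le\tilde O(1)\sum_eV_e$, such that for every $x$:*

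1. *$\sum_{e\in K}\|x_e-c_K\mathbf 1\|^2\le G_K$;*
2. *each $e\in K$ has at least $|e|/4$ nodes with $(x_i-c_K)^2\le G_K/(\lambda nk)$.*

*Proof.* Apply Lemma B.3 to the pair multigraph. The numbers of pairs in different hyperedges differ by a factor of at most four. Hence at least half of the hyperedges have at least half of their pairs inside parts.

Each such hyperedge has at least half of its nodes in some part $U$, and we assign it to that part. At most $2n/k$ parts receive hyperedges. Repeat on the unassigned hyperedges, for $O(L)$ stages.

Let $K$ be the set of hyperedges assigned to $U$ at some stage. Let $d_i$ count all hyperedges of that stage that contain $i$. Put $c_K=c_U$ and
$$G_K=8\sum_{i\in U}d_i(x_i-c_K)^2+8\sum_{e\in K}V_e .$$
Degrees in the pair multigraph are at least $(k-1)d_i$, so Lemma B.3 gives the bound on $\sum_KG_K$. Since $|e\cap U|\ge|e|/2$,
$$\|x_e-c_K\mathbf 1\|^2\le5V_e+4\sum_{i\in e\cap U}(x_i-c_K)^2,$$
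which proves part 1.

Now set aside every hyperedge with more than $|e|/8$ nodes of degree $d_i<\lambda n$, leaving $G_K$ unchanged. There are at most $8\lambda n^2/k$ of these per stage. Each remaining hyperedge has at least $3|e|/8$ nodes in $U$ of degree at least $\lambda n$. Their squared deviations sum to at most $G_K/(8\lambda n)$, so at most $k/8$ of them violate the inequality in part 2. ∎

The next lemma reduces a power mean to its values on one side of a given level.

**Lemma D.2.** *Let $p>2$ or $p<0$, let $c>0$, and let $x,y$ be positive. Define $u_e(x)=M_p(\max\{x_e,c\})$ if $p>0$, and $u_e(x)=M_p(\min\{x_e,c\})$ if $p<0$, with entrywise maxima and minima.*

1. *The numbers $|u_e(x)-c|$ and $|M_p(x_e)-c|$ differ by at most $\omega=\|x_e-c\mathbf 1\|/\sqrt{|e|}$.*
2. *If $x_e$ and $y_e$ each have at least $|e|/4$ entries within $\delta$ of $c$, then*
$$|M_p(x_e)-M_p(y_e)|\le O\big(\delta+\|x_e-y_e\|/\sqrt{|e|}+|u_e(x)-u_e(y)|\big).$$

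*Proof.* Write $M=M_p(x_e)$ and $u=u_e(x)$. The number $M$ lies between $\bar x_e$ and $u$, so $|M-c|\le|u-c|+\omega$. For $p=\pm\infty$, we also have $|u-c|\le|M-c|$, and under the hypothesis of part 2, $|M-u|\le\delta$. This settles the infinite exponents.

For finite $p$, let $b$ be the average of $\min\{x_i^p,c^p\}$ over $e$. Then
$$M^p=u^p+b-c^p.\tag{7}$$
The function $z\mapsto\min\{z^p,c^p\}$ is $|p|c^{p-1}$-Lipschitz. Let $N$ be whichever of $M,c$ has the larger $p$-th power. By (7),
$$u^p\le N^p+|p|N^{p-1}\omega .$$
Convexity of $z^p$ gives $u\le N+\omega$ for $p>2$, and $u\ge N-\omega$ for $p<0$. This proves part 1.

For part 2, first suppose that $c\le2\delta$. If $p>2$, then $|M-u|\le c$. If $p<0$, then $M\le4^{1/|p|}(c+\delta)$. The same bounds hold for $y$, and the claim follows.

If $c>2\delta$, then $b\ge\nu c^p$ for both vectors, where $\nu=2^{-|p|-2}$. On the rectangle $u^p\ge c^p$, $\nu c^p\le b\le c^p$, formula (7) gives $\nu u^p\le M^p\le u^p$. Thus $\partial M/\partial u=O(1)$ and $|\partial M/\partial b|=O(c^{1-p})$ there. The Lipschitz bound for $b$ completes the proof. ∎

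**Proposition D.3.** *For $\Omega_p$ with $p>2$ or $p<0$, and for cuts, (3) holds after setting aside $\tilde O(n^2/(k\eta^4))$ hyperedges.*

*Proof.* Let $\kappa$ be a small constant times $\eta^2$, let $\lambda=\lceil1/(\kappa\eta^2)\rceil$, and apply Lemma D.1. We will set aside $\tilde O(\lambda n)$ further hyperedges per cluster. We will then bound the signed sum on a cluster $K$ by $\tilde O(\eta)F_K$, where
$$F_K=G_K+\sum_{e\in K}f_e+1/m .$$
Since $\sum_KF_K=\tilde O(1)$, this suffices.

Fix $K$. By treating the $O(L)$ dyadic ranges of $F_K$ separately and rescaling $x$, we may assume $G_K+\sum_Kf_e\le1$. We verify the hypotheses of Lemma B.1.

If $t\le\eta^2/n$, record the entire vector. This takes $\tilde O(\eta^2/t)$ bits and gives (4) by Lemma C.2.

Suppose now that $t>\eta^2/n$, and put $\delta=\sqrt{\kappa t/k}$. Record $c_K(x)$ and use the rounded value $c$ in its place, which changes only constants. By Lemma D.1(2),
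$$\text{each }e\in K\text{ has at least }|e|/4\text{ entries within }O(\delta)\text{ of }c.\tag{8}$$

**Power means: the entries.** Let $d_i$ now denote the degree in $K$. Set aside the at most $\lambda n$ hyperedges with $\sum_{i\in e}1/d_i>1/\lambda$. Since $\sum_id_i(x_i-c)^2=O(1)$, the others satisfy $\|x_e-c\mathbf 1\|^2=O(1/\lambda)$.

List and record the entries with $d_i(x_i-c)^2>\lambda\kappa t$. There are $O(\eta^2/t)$ of them. Two vectors with the same list and values satisfy $\|x_e-y_e\|^2=O(\kappa t)$ on every remaining hyperedge.

**Power means: the one-sided mean.** Lemma D.2(1) gives
$$\sum_{e\in K}k\,(u_e-c)^2=O(1).\tag{9}$$
For finite $p$, write $|u_e-c|=\psi(s_e)$, where
$$s_e=\frac1{|e|}\sum_{i\in e}(x_i^p-c^p)_+,\qquad \psi(s)=\big|(c^p+s)^{1/p}-c\big| .$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$. Set aside the hyperedges given by Lemma B.4 for the vectors $\mathbf 1_e/|e|$.

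If $\sup\psi\le\delta$, there is nothing to describe. Otherwise, choose $\rho$ with $\psi(\rho)=\delta$. Concavity and (9) give
$$\sum_{e\in K}\min\{(s_e/\rho)^2,1\}=O(1/(\kappa t)).$$
The ratios $s_e/\rho$ are bounded, since $\rho\ge|p|c^{p-1}\delta$ and $c$ may be rounded upward to a positive grid point. Lemma B.4(2) describes each remaining $s_e$ within $\rho$ using $\tilde O(1+\eta^2/t)$ bits. By subadditivity of $\psi$, this determines $u_e$ within $\delta$.

Repeat the calculation with $k\delta^2$ replaced by a large constant times $1/\lambda$. Lemma B.4(1) then gives $k(u_e-c)^2=O(1/\lambda)$.

For $p=\infty$, visit the nodes in turn. For each node, set aside $\lambda$ unused hyperedges containing it, or all of them if fewer remain. Every node of a remaining hyperedge then has $\lambda$ hyperedges of its own. By (9), summing over these nodes,
$$\lambda k\sum_i(x_i-c)_+^2=O(1).$$
This gives the same bound on $u_e-c$. Recording the $O(\eta^2/t)$ entries above $c+\delta$ determines $u_e$ within $\delta$. The case $p=-\infty$ is symmetric.

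In all cases, Lemma D.2(1) yields $f_e=O(1/\lambda)=O(\eta^2)$. By (8) and Lemma D.2(2), vectors with the same description satisfy $|\sqrt{f_e(x)}-\sqrt{f_e(y)}|=O(\sqrt{\kappa t})$. This implies (4).

**Cuts.** Here $x=a\mathbf 1_S$. Round $c_K$ instead to the nearer of $0$ and $a$, which at most doubles each deviation. By complementing $S$ and reflecting every $g_e$, we may assume $c=0$. We set aside hyperedges for both possibilities.

Let $s_e=|S\cap e|$, so that $\sum_Ka^2s_e=O(1)$. Interpolate $g_e$ linearly, and put $\psi_e(s)=\max_{z\le s}g_e(z)$, which is constant for $s\geq|e|$. This function is concave, and $\psi_e(s)\ge s$ for $s\le|e|$.

Concavity of $g_e$ gives $g_e(s')\ge g_e(s)\frac{|e|-s'}{|e|-s}$ for $s<s'$. Together with subadditivity and $g_e\le|e|$, this yields
$$\psi_e(s)\le4g_e(s)+2s,\qquad |g_e(s)-g_e(s')|\le4\psi_e(|s-s'|)\ \text{ for }s,s'\le\tfrac34|e| .\tag{10}$$
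In particular, $\sum_Ka^2\psi_e(s_e)=O(1)$.

For each power of two $T\in[e^{-O(L)},2k]$, consider the hyperedges with $|e|>T$. Group them by the largest power of two $\rho$ for which $\psi_e(\rho)\le T$. Apply Lemma B.4 to the vectors $\mathbf 1_e$ in each group. There are $\tilde O(1)$ groups in all. Within a group, $\psi_e(\rho)\ge T/2$, and therefore
$$\sum_e\min\{(s_e/\rho)^2,1\}=O(1/(a^2T)).$$
Hyperedges with $|e|\le T$ have $f_e\le a^2T$ automatically.

Taking $a^2T$ to be a large constant times $1/\lambda$ gives $f_e=O(1/\lambda)$ by Lemma B.4(1). Taking $a^2T\in(\kappa t/2,\kappa t]$ describes each $s_e$ within its $\rho$ using $\tilde O(1+\eta^2/t)$ bits.

By (8), there are two possibilities. Either $a=O(\delta)$, and every $f_e$ is $O(\kappa t)$, or every $s_e$ is at most $\frac34|e|$. In the second case, (10) shows that vectors with the same description have $|f_e(x)-f_e(y)|\le4\kappa t$. Both cases give (4). ∎

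## E Proofs of Theorems 4.1–4.3

The lower bounds were proved in Appendix A.

**Theorem 4.1.** By Proposition C.1 and Lemma C.2, a class of size parameter $k$ contributes $\tilde O(nk^\gamma\varepsilon^{-a})$ hyperedges. When $\gamma>0$, Proposition D.3 gives the alternative $\tilde O(n^2k^{-1}\varepsilon^{-4})$. Use the smaller bound for each class, and note that $\min\{nk^\gamma,n^2/k\}\le N_p(n,r)$ for $k\le r$. ∎

**Theorem 4.2.** The same argument applies with $\gamma=1$. ∎

**Theorem 4.3.** Apply Proposition C.1 to (2), with $\beta=O(L)$. The hyperedges set aside do not depend on $s$. One run of the procedure therefore succeeds on a grid of $O(L/\varepsilon)$ values in $[1/2,1)$, and it has size $\tilde O(n\varepsilon^{-4})$.

To pass to all $s$, use $\phi(z)=\int_1^z(z-y)y^{s-2}\,dy$. For $z\ge1/2$, this gives $|\partial_s\phi(z)|\le|\log z|\,\phi(z)$. For $z\le1/2$, it gives
$$|\partial_s\phi(z)|\le\int_0^1y^{-1/2}|\log y|\,dy=4=O(\phi(z)).$$
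At the minimum in (2), all arguments of $\phi$ are at most $|e|^2$. Thus $|\partial_sf_e|\le O(L)f_e$, and the grid suffices after dividing $\varepsilon$ by a constant.

Finally, return to the original variable $x$, and put $z_i=x_i^{p+1}$. Then
$$J_p=\sum_ew_e|e|\,\frac{M_1(z_e)-M_s(z_e)}{1-s}.$$
This is convex in $z$ because $M_s$ is concave, and the fitting term in $\mathcal E$ is strictly convex. Let $\tilde{\mathcal E}$ be $\mathcal E$ with the weights $\tilde w$ in $J_p$. Differentiation gives
$$\frac{\partial\tilde{\mathcal E}}{\partial z_i}=\frac{p+1}{x_i}\Big[\alpha\sum_{e\ni i}\tilde w_e\big(x_i-M_p(x_e)\big)+(1-\alpha)\delta_i(x_i-u_i)\Big].$$

For $p\ge1$, iteration (1) is a contraction in the maximum norm, and its fixed point is positive. By the displayed formula, this fixed point is the unique minimizer of $\tilde{\mathcal E}$. The same reasoning applies with the weights $w$. Therefore
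$$(1-\varepsilon)\mathcal E(\tilde x)\le\tilde{\mathcal E}(\tilde x)\le\tilde{\mathcal E}(x_\star)\le(1+\varepsilon)\mathcal E(x_\star).\qquad∎$$
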